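# Alternating projections onto two convex sets simulate bounded viscosity and nonexpansive iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bounded iterations of contractions in a Hilbert space $H$, such as the viscosity scheme for an equilibrium problem and infinitely many nonexpansive mappings. We prove that each of them is reproduced exactly, along a subsequence, by one coordinate of the alternating projections between a hyperplane and a closed convex set in $H\times H\times\mathbb R^4$. The same two disjoint sets serve for all times and all starting points in a given bounded set. Bounded iterations of nonexpansive mappings are reproduced with arbitrarily small uniform error, and $n$ steps take $O(n^4\log^6 n)$ projections. For this class, the exponent $4$ cannot be lowered by any two closed convex sets in any Hilbert space. Intersecting sets suffice for approximate simulation if the auxiliary space is infinite dimensional and the coordinate that is read changes with $n$.

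**Key Words and Phrases:** Alternating projections, equilibrium problem, nonexpansive mapping, viscosity approximation method, $W$-mapping.

**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J25, 90C25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping is nonexpansive if it is $1$-Lipschitz, and a contraction if it has a Lipschitz constant less than $1$. We write $F(T)$ for the fixed point set of $T$. For a bifunction $\phi:C\times C\to\mathbb R$, the equilibrium problem [4] asks for a point of
$$EP(\phi)=\{u\in C:\ \phi(u,v)\ge0\ \text{ for all } v\in C\}.$$

The simplest common fixed point problem is to find a point in two convex sets. The classical method projects onto them in turn, and two basic facts about it are as follows.

**Theorem 1.1** [7, 12] *If $K_1,K_2\subset H$ are closed and convex and $K_1\cap K_2\neq\emptyset$, then $(P_{K_1}P_{K_2})^kx$ converges weakly to a point of $K_1\cap K_2$ for every $x\in H$. In $\ell^2$, strong convergence can fail even for a hyperplane and a cone.*

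Moudafi [14] obtained strong convergence for a general nonexpansive mapping by adding a vanishing contraction term, and Marino and Xu [13] included a strongly positive operator. For infinitely many nonexpansive mappings $T_i:C\to C$ and numbers $\lambda_i\in(0,1)$, Shimoji and Takahashi [19] used the $W$-mappings
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I,\qquad W_n=U_{n,1}.$$
Razani and Yazdi [17] combined these devices in the scheme
$$\begin{cases}\phi(u_n,v)+\frac1{r_n}\langle v-u_n,u_n-x_n\rangle\ge0\quad\text{for all }v\in C,\\ y_n=(1-\gamma_n)x_n+\gamma_nW_nu_n,\\ x_{n+1}=\alpha_n\gamma f(y_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)W_ny_n,\end{cases}\tag{1.1}$$
where $f$ is a contraction and $A$ is strongly positive. Under conditions on the parameters, they proved strong convergence to a point of $F=\bigcap_iF(T_i)\cap EP(\phi)$.

How much more general are such schemes than alternating projections? The scheme (1.1) changes at every step and uses infinitely many arbitrary nonexpansive mappings. Alternating projections repeat a single mapping, and they form a descent method for a convex function.

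The closest earlier results concern either one trajectory or one mapping. Hundal [12] made alternating projections follow a particular curve. Durand-Cartagena and Lemenant [10] realized sufficiently smooth, strongly self-contracted curves in $\mathbb R^d$ as gradient curves of convex functions. Bolte and Pauwels [6] built pathological trajectories in the plane from prescribed sublevel sets. For one mapping, Azagra, Le Gruyer and Mudarra [2] represented every Lipschitz mapping between Hilbert spaces as a partial gradient of a convex function. Recently, Goujon [11] and Murari, Furuya and Schönlieb [15] approximated any nonexpansive mapping between Euclidean spaces, on a compact set, by a finite composition of simple nonexpansive layers. These layers vary along the composition.

In this paper, motivated by [12] and [17], we show that two fixed sets can reproduce a whole nonstationary iteration, simultaneously for all starting points in a bounded set. We prove the following.

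1. A hyperplane and a convex set in $H\times H\times\mathbb R^4$ reproduce any bounded iteration of contractions exactly (Theorem 2.6). This applies to (1.1), under the assumptions of Corollary 2.8.
2. For bounded iterations of nonexpansive mappings, $O(n^4\log^6n)$ projections reproduce $n$ steps with any prescribed uniform accuracy (Corollary 2.7). No two convex sets can do this in $O(n^4)$ projections for $x\mapsto-x$ on $[-1,1]$ (Theorem 2.10 and Remark 2.11).
3. The sets above are disjoint. This is unavoidable even for strongly convergent instances of (1.1) (Example 3.1). If the coordinate that is read may change with time, then sets meeting in one point suffice for approximate simulation (Theorem 2.12).

These are representation theorems. The convex set is built from the whole iteration, so they do not provide a faster algorithm.

## 2. Main results

Recall that $z=P_Kx$ if and only if $z\in K$ and $\langle x-z,y-z\rangle\le0$ for all $y\in K$. When $K$ is the closed convex hull of a set, it suffices to test the points $y$ of that set.

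For a Hilbert space $E$, we identify $E$ with the hyperplane $L=E\times\{0\}$ of $E\times\mathbb R$. Given a nonempty closed convex set $K\subset E\times\mathbb R$, we put
$$Q=P_LP_K:E\to E.$$
We begin with three auxiliary facts.

**Lemma 2.1** [4, 8] *Suppose that, for all $x,y,z\in C$,*

$(A_1)$ $\phi(x,x)=0$;

$(A_2)$ $\phi(x,y)+\phi(y,x)\le0$;

$(A_3)$ $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;

$(A_4)$ *$\phi(x,\cdot)$ is convex and lower semicontinuous.*

*Then, for $r>0$ and $x\in H$, exactly one $u=J_rx\in C$ satisfies $\phi(u,v)+\frac1r\langle v-u,u-x\rangle\ge0$ for all $v\in C$. The mapping $J_r$ is nonexpansive and $F(J_r)=EP(\phi)$.*

The next inequality is a form of the five point property of Csiszár and Tusnády [9].

**Lemma 2.2** *Let $K_1,K_2$ be nonempty closed convex subsets of a Hilbert space, $V=P_{K_1}P_{K_2}$ and $\psi=\operatorname{dist}(\cdot,K_2)^2$. For every $y$ and every $w\in K_1$,*
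$$\|Vy-w\|^2-\|y-w\|^2\le\psi(w)-\psi(Vy).$$

*Proof.* Put $b=P_{K_2}y$ and $b'=P_{K_2}w$. Since $Vy=P_{K_1}b$, we have $\|b-w\|^2\ge\psi(Vy)+\|Vy-w\|^2$. Also,
$$\|y-w\|^2+\psi(w)-\|b-w\|^2=\|(y-b)-(w-b')\|^2+2\langle y-b,b-b'\rangle\ge0.$$
The two inequalities give the result. $\square$

**Lemma 2.3** *Let $M>0$ and $\rho(x)=(x,M)/\sqrt{\|x\|^2+M^2}\in H\times\mathbb R$. If $\|x\|,\|y\|\le1$, then*
$$\|\rho(x)-\rho(y)\|\ge\frac{M}{M^2+1}\|x-y\|.$$

*Proof.* Let $x\ne y$, and let $\varphi$ be the angle between $(x,M)$ and $(y,M)$. The triangle formed by these points and $0$ has base $\|x-y\|$ and height at least $M$. Hence $(M^2+1)\sin\varphi\ge M\|x-y\|$. Finally, $\|\rho(x)-\rho(y)\|=2\sin(\varphi/2)\ge\sin\varphi$. $\square$

A *polygonal family* on a nonempty set $D$ is a sequence of mappings $z_j:D\to E$, $j\ge-1$, such that
$$z_j(x)-z_{j-1}(x)=\ell_jv_j(x),\qquad\|v_j(x)\|=1\qquad(j\ge1),$$
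where $\ell_j>0$ does not depend on $x$. The initial edge $v_0(x)=z_0(x)-z_{-1}(x)$ may have any length. The following lemma makes one convex set steer all these polygons at once.

**Lemma 2.4** *Let $\{z_j\}$ be a polygonal family. Suppose that $g_j>0$ $(j\ge0)$, $a_1\ge a_2\ge\dots>0$ and positive integers $\nu_j$ satisfy, for all $x,y\in D$,*
$$g_{j-1}-g_j=a_j\ell_j,\qquad g_{j-1}=(1+a_j^2)^{\nu_j}g_j\qquad(j\ge1),\tag{2.1}$$
$$g_j-g_l\le a_j\langle v_j(x),z_l(y)-z_j(x)\rangle\qquad(l\ge j\ge1),\tag{2.2}$$
$$g_0(g_0-g_l)\le\langle v_0(x),z_l(y)-z_0(x)\rangle\qquad(l\ge0).\tag{2.3}$$
*Let $K=\overline{\operatorname{conv}}\{(z_j(x),g_j):j\ge0,\ x\in D\}$. Then*
$$Qz_{-1}(x)=z_0(x),\qquad Q^{\nu_j}z_{j-1}(x)=z_j(x)\quad(j\ge1),$$
*and the intermediate iterates lie on the segment $[z_{j-1}(x),z_j(x)]$.*

*Proof.* Condition (2.3) says that $P_K(z_{-1}(x),0)=(z_0(x),g_0)$, which gives the first assertion.

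Fix $j\ge1$ and $x\in D$. By (2.2) with $l=j$, we have $\langle v_j(x),z_j(y)-z_j(x)\rangle\ge0$. Thus, for $0\le l<j$,
$$a_j\langle v_j(x),z_l(y)-z_j(x)\rangle\ge-a_j\sum_{i=l+1}^j\ell_i\ge-\sum_{i=l+1}^ja_i\ell_i=g_j-g_l.$$
So (2.2) holds for all $l\ge0$, and $K$ lies in the half-space
$$\{(z,t):\ a_j\langle v_j(x),z-z_j(x)\rangle+t-g_j\ge0\}.$$
Put $\zeta(t)=z_j(x)-a_j^{-1}(t-g_j)v_j(x)$. Then $\zeta(g_j)=z_j(x)$ and $\zeta(g_{j-1})=z_{j-1}(x)$. For $t\in[g_j,g_{j-1}]$, the point $(\zeta(t),t)$ belongs to $K$ and to the boundary of this half-space. Moreover,
$$\big(\zeta((1+a_j^2)t),0\big)-(\zeta(t),t)=-t\,(a_jv_j(x),1)$$
is an outer normal to the half-space. Therefore $Q\zeta((1+a_j^2)t)=\zeta(t)$. Apply this $\nu_j$ times and use (2.1). $\square$

**Lemma 2.5** *Let $\{z_j\}$ be a polygonal family. Suppose that for every $j\ge0$ there is $c_j>0$ such that, for all $x,y\in D$,*
$$\langle v_j(x),z_j(y)-z_j(x)\rangle\ge0,\qquad\langle v_j(x),z_l(y)-z_j(x)\rangle\ge c_j\quad(l>j).$$
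*Then the hypotheses of Lemma 2.4 can be satisfied with $g_j\to0$.*

*Proof.* Take $g_0=\sqrt{c_0}$, which gives (2.3). Suppose $g_{j-1}$ is chosen. As $g\downarrow0$, the number $a=(g_{j-1}-g)/\ell_j$ has a positive limit, while $\log(g_{j-1}/g)/\log(1+a^2)$ tends continuously to infinity. So we can choose $g_j$, $a_j$ and an integer $\nu_j$ satisfying (2.1) and
$$g_j\le\min\{g_{j-1}/2,\ a_jc_j,\ a_j\ell_{j+1}\}.$$
These three bounds give, respectively, $g_j\to0$, condition (2.2), and $a_{j+1}<g_j/\ell_{j+1}\le a_j$. $\square$

We now prove the main theorem. Its proof uses a rotation between two orthogonal copies of a space. This is the classical way to make a contraction continuous [1], and small rotations produced by projections also underlie [12].

In Theorem 2.6 and its corollaries,
$$E=(H\times\mathbb R)\times(H\times\mathbb R)\times\mathbb R,$$
so that $E\times\mathbb R\cong H\times H\times\mathbb R^4$. We identify $x\in H$ with $(x,0,0,0,0)$, and $\Pi:E\to H$ denotes the first coordinate.

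**Theorem 2.6** *Let $D\subset H$ be nonempty, and let $G_n:D\to H$, $n\ge0$, satisfy $G_0x=x$ and $\sup_{n,x}\|G_nx\|<\infty$. Suppose that*
$$\|G_nx-G_ny\|\le\Big(1-\frac1{m_n}\Big)\|G_{n-1}x-G_{n-1}y\|\qquad(x,y\in D,\ n\ge1),$$
*where $\{m_n\}$ is a nondecreasing sequence of positive integers with $\sum1/m_n<\infty$. Then there are a closed convex set $K\subset E\times\mathbb R$, disjoint from $L$, and integers $0<N_1<N_2<\cdots$ such that*
$$\Pi(P_LP_K)^{N_n}x=G_nx\qquad\text{for all }x\in D,\ n\ge1.$$
*Moreover, $N_n\le c\,\sigma_n^2\log^2(\sigma_n+1)$, where $\sigma_n=m_1+\dots+m_n$ and $c$ depends only on $\sum1/m_n$.*

A suitable sequence $\{m_n\}$ exists whenever $G_n=S_n\cdots S_1$ with contractions $S_n$, however close to $1$ their constants are.

*Proof.* After scaling, we may assume that $\|G_nx\|\le1$. For a mapping $Y$ on $D$ and points $x,y\in D$, write $\Delta Y=Y(x)-Y(y)$.

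*Step 1. Lifting to spheres.* Put $Y_0=G_0$ and, for $n\ge1$,
$$Y_{2n-1}=\Big(1-\frac1{2m_n}\Big)G_{n-1},\qquad Y_{2n}=G_n,\qquad\mu_{2n-1}=\mu_{2n}=8m_n.$$
Since $1-1/m\le(1-1/(2m))^2$, we have $\|\Delta Y_b\|\le(1-4/\mu_b)\|\Delta Y_{b-1}\|$ for all $b\ge1$.

Let $M=\sqrt{\mu_1}$, and define mappings into $H\times\mathbb R$ by
$$\xi_0(x)=M\rho(x),\qquad\xi_b(x)=\Big(Y_b(x),\sqrt{\mu_b+1-\|Y_b(x)\|^2}\Big)\quad(b\ge1).$$
Each $\|\xi_b(x)\|$ is independent of $x$. The point $\xi_0(x)$ is the projection of $(x,M)$ onto the ball of radius $M$ about $0$. In particular, $\|\Delta\xi_0\|\le2$.

Fix $b\ge1$, and put $\mu=\mu_b$, $\theta=\pi/(2\mu)$ and $\chi=\cos\theta$. Then
$$\theta\le\frac2\mu,\qquad \chi^\mu\ge1-\frac{\mu\theta^2}2\ge1-\frac2\mu.$$
The function $u\mapsto\sqrt{\mu+1-\|u\|^2}$ is $\mu^{-1/2}$-Lipschitz on the unit ball, so $\|\Delta\xi_b\|\le(1+1/\mu)\|\Delta Y_b\|$. Also, $\|\Delta\xi_{b-1}\|\ge(1-1/\mu)\|\Delta Y_{b-1}\|$. This is clear for $b>1$ and follows from Lemma 2.3 for $b=1$. As
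$$(1+1/\mu)(1-4/\mu)\le(1-2/\mu)(1-1/\mu),$$
we obtain
$$\|\Delta\xi_b\|\le\chi^\mu\|\Delta\xi_{b-1}\|.\tag{2.4}$$

*Step 2. Rotating.* Regard $\xi_b$ as a mapping into $(H\times\mathbb R)^2$, with values in the first factor for even $b$ and in the second for odd $b$. For fixed $b$, the mappings $p=\xi_{b-1}$ and $q=\chi^{-\mu}\xi_b$ have orthogonal ranges and constant norms. Since $\mu\ge8$ and $\{\mu_b\}$ is nondecreasing, these norms are at most $2\sqrt\mu$. By (2.4), $\|\Delta q\|\le\|\Delta p\|\le2$.

Define
$$w^k=\chi^k(\cos k\theta\;p+\sin k\theta\;q),\qquad0\le k\le\mu.$$
Then $w^0=\xi_{b-1}$ and $w^\mu=\xi_b$. For $1\le k\le\mu$, the addition formulas give
$$e^k:=w^k-w^{k-1}=\chi^{k-1}\sin\theta\,(-\sin k\theta\;p+\cos k\theta\;q).$$
Thus $\|e^k(x)\|$ is independent of $x$, and
$$\|e^k(x)\|\le4/\sqrt\mu\le\sqrt2.\tag{2.5}$$
Since $p$ and $q$ have constant norms,
$$\langle e^k(x),w^k(y)-w^k(x)\rangle=\tfrac12\chi^{2k-1}\sin\theta\sin k\theta\cos k\theta\,\big(\|\Delta p\|^2-\|\Delta q\|^2\big)\ge0.\tag{2.6}$$
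Consecutive vectors $\chi^{k-1}(-\sin k\theta,\cos k\theta)\in\mathbb R^2$ are at distance at most $\theta$. Hence, for $1\le k<k'\le\mu$,
$$\|e^k(x)-e^{k'}(y)\|\le2\theta+2\sqrt\mu\,(k'-k)\theta^2\le\frac{12\sqrt{k'-k}}\mu.\tag{2.7}$$

Join the blocks $b=1,2,\dots$ into one sequence $w_0,w_1,\dots$, with edges $e_j=w_j-w_{j-1}$. For an edge $j$ in block $b$, put $\omega_j=1/\mu_b$ if it is the last edge of the block, and $\omega_j=1/\mu_b^2$ otherwise. Then
$$\Omega:=\sum_j\omega_j\le\frac12\sum_n\frac1{m_n},$$
and
$$\|e_j(x)-e_i(y)\|^2\le144(\omega_j+\dots+\omega_{i-1})\qquad(i>j).\tag{2.8}$$
Within one block, (2.8) is (2.7). If $j$ lies in block $b$ and $i$ in a later block, then the left side is at most $64/\mu_b$ by (2.5), while the sum on the right contains $1/\mu_b$.

*Step 3. Adding a time coordinate.* Put $s_0=0$ and $s_j=s_{j-1}+\sqrt{400-\|e_j(x)\|^2}$. These numbers do not depend on $x$. Define
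$$z_{-1}(x)=(x,M,0,0,-4),\qquad z_j(x)=(w_j(x),s_j)\quad(j\ge0).$$
This is a polygonal family in $E$ with $\ell_j=20$. By (2.6), and by the projection property of $\xi_0$ when $j=0$,
$$\langle v_j(x),z_j(y)-z_j(x)\rangle\ge0\qquad(j\ge0).\tag{2.9}$$

The function $t\mapsto\sqrt{400-t^2}$ is $1$-Lipschitz on $[0,\sqrt2]$. So (2.5) and (2.8) give, for $i>j\ge1$,
$$\|v_j(x)-v_i(y)\|^2\le\frac{\|e_j(x)-e_i(y)\|^2}{200}\le\min\{1,\ \omega_j+\dots+\omega_{i-1}\}.$$
Since $1-t/2\ge\exp(-t)$ on $[0,1]$, it follows that
$$\langle v_j(x),v_i(y)\rangle\ge\max\{\tfrac12,\ \exp(-\omega_j-\dots-\omega_{i-1})\}.\tag{2.10}$$
The last coordinate of $v_0(x)$ is $4$, and its remaining part has norm at most $1$. The last coordinate of $v_i(y)$ is at least $1/2$. Therefore
$$\langle v_0(x),v_i(y)\rangle\ge1\qquad(i\ge1).\tag{2.11}$$

*Step 4. Choosing the heights.* For $g\in[\frac12,1]$ and $0<a\le\frac1{100}$, let
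$$\nu(a,g)=\frac{-\log(1-20a/g)}{\log(1+a^2)}.$$
Taylor's formula gives $|\nu(a,g)-20/(ag)|\le B$ for an absolute constant $B$. Put
$$\bar a_j=\frac{\eta\,\exp(-\omega_1-\dots-\omega_{j-1})}{j\log^2(j+1)},$$
where $\eta>0$ is an absolute constant so small that $\sum\bar a_j\le\frac1{100}$ and $20/(j\bar a_j)\ge2B+1$ for all $j$.

Start with $g_0=1$. Given $g_{j-1}\in[\frac12,1]$, we have
$$\nu\Big(\frac{j\bar a_j}{j+1},g_{j-1}\Big)-\nu(\bar a_j,g_{j-1})\ge\frac{20}{j\bar a_j}-2B\ge1.$$
By continuity, there is $a_j\in[j\bar a_j/(j+1),\bar a_j]$ for which $\nu_j=\nu(a_j,g_{j-1})$ is a positive integer. Put $g_j=g_{j-1}-20a_j$. Then $g_j\ge1-20\sum\bar a_i\ge\frac12$, so the construction continues, and (2.1) holds. Moreover,
$$a_{j+1}\le\bar a_{j+1}\le\exp(-\omega_j)\,\frac{j\bar a_j}{j+1}\le\exp(-\omega_j)\,a_j.$$
Together with (2.9) and (2.10), this gives, for $l\ge j\ge1$,
$$a_j\langle v_j(x),z_l(y)-z_j(x)\rangle\ge20\sum_{i=j+1}^la_j\langle v_j(x),v_i(y)\rangle\ge20\sum_{i=j+1}^la_i=g_j-g_l.$$
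This is (2.2). By (2.9) and (2.11), the right side of (2.3) is at least $20l$, so (2.3) also holds.

*Step 5. Conclusion.* Let $K$ be given by Lemma 2.4. It misses $L$ because $g_j\ge\frac12$. The first $2n$ blocks contain $16\sigma_n$ edges. Hence, with $N_n=1+\sum_{j\le16\sigma_n}\nu_j$,
$$\Pi Q^{N_n}z_{-1}(x)=\Pi z_{16\sigma_n}(x)=Y_{2n}(x)=G_nx.$$
Translate $K$ by the vector $(0,-M,0,0,4)\in L$. This moves the starting point to $x$ and leaves all first coordinates unchanged. Finally,
$$\nu_j\le\frac{40}{a_j}+B\le\frac{80\exp(\Omega)}\eta\,j\log^2(j+1)+B,$$
and summation gives the bound on $N_n$. $\square$

Three corollaries follow.

**Corollary 2.7** *Let $S_n:C\to C$ be nonexpansive, and suppose that $\{S_n\cdots S_1x\}$ is bounded for some $x\in C$. Let $D\subset C$ be nonempty and bounded, and let $\varepsilon\in(0,1)$. Then there are a closed convex set $K\subset E\times\mathbb R$, numbers $t_n\in[1-\varepsilon,1]$ and increasing integers $N_n=O(n^4\log^6n)$ such that*
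$$\Pi(P_LP_K)^{N_n}x=t_nS_n\cdots S_1x\qquad(x\in D,\ n\ge1).$$

*Proof.* By nonexpansiveness, the orbits starting in $D$ are uniformly bounded. Take $m_n=\lceil\lambda n\log^2(n+1)\rceil$, with $\lambda$ so large that $\sum1/m_n\le\varepsilon$. Put $t_n=\prod_{i\le n}(1-1/m_i)$ and apply Theorem 2.6 to $G_n=t_nS_n\cdots S_1$. Here $\sigma_n=O(n^2\log^2n)$. $\square$

**Corollary 2.8** *In (1.1), let $\phi$ satisfy $(A_1)$–$(A_4)$, let the $T_i$ be nonexpansive, and let $F\ne\emptyset$. Assume that:*

(i) *$A$ is bounded and self-adjoint, with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$ for some $\bar\gamma>0$;*

(ii) *$f:C\to C$ is a contraction with constant $\alpha\in(0,1)$, and $0<\gamma<\bar\gamma/\alpha$;*

(iii) *$r_n>0$, $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\alpha_n\|A\|\le1-\beta_n$;*

(iv) *each step of (1.1) maps $C$ into $C$, as happens if $C=H$, or if $A=I$ and $\gamma=1$.*

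*Then, for every nonempty bounded $D\subset C$, there are a closed convex set $K\subset E\times\mathbb R$ and increasing integers $N_n$ such that*
$$x_{n+1}=\Pi(P_LP_K)^{N_n}x_1\qquad\text{for all }x_1\in D,\ n\ge1.$$
*If $\inf_nn\alpha_n>0$, one can take $N_n=O(n^4\log^6n)$.*

*Proof.* Write $x_{n+1}=S_nx_n$ and $\delta=\bar\gamma-\gamma\alpha>0$. By induction on its definition, $W_n$ is nonexpansive and fixes every point of $F$. By Lemma 2.1, the same is true of $x_n\mapsto y_n$. Conditions (i) and (iii) give
$$\|(1-\beta_n)I-\alpha_nA\|\le1-\beta_n-\alpha_n\bar\gamma.$$
Hence $S_n$ is $(1-\delta\alpha_n)$-Lipschitz. For $p\in F$, we have $S_np-p=\alpha_n(\gamma f(p)-Ap)$, and so
$$\|x_n-p\|\le\max\{\|x_1-p\|,\ \|\gamma f(p)-Ap\|/\delta\}.$$
Apply Theorem 2.6 to $G_n=S_n\cdots S_1$, with any admissible sequence $m_n\ge1/(\delta\alpha_n)$. If $\inf n\alpha_n>0$, the sequence used in Corollary 2.7 qualifies for large $\lambda$. $\square$

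The viscosity method selects its limit by a variational inequality. In contrast, a coordinate of the limit of alternating projections can be any contraction of the starting point, on a bounded set.

**Corollary 2.9** *Let $D\subset H$ be nonempty and bounded, and let $T:D\to H$ be a contraction. There is a closed convex set $K\subset E\times\mathbb R$ such that, for every $x\in D$, the sequence $(P_LP_K)^kx$ converges strongly to a point of $K\cap L$ whose first coordinate is $Tx$.*

*Proof.* After scaling, carry out Steps 1–3 for the first two blocks, with $G_1=T$ and $m_1$ large. Continue each polygon by edges of length $\ell_j=2^{-j}$ in the positive direction of the last coordinate of $E$. Then (2.9) still holds, and $\langle v_j(x),v_i(y)\rangle\ge\frac12$ for all $i>j\ge0$. So Lemma 2.5 applies with $c_j=\ell_{j+1}/2$.

By Lemma 2.4, the orbit of $z_{-1}(x)$ runs along a polygon of finite length. Its limit has first coordinate $Tx$, and it lies in $K\cap L$ because $g_j\to0$. Translate $K$ as in Step 5. $\square$

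Next, we show that the exponent $4$ in Corollary 2.7 is optimal. We compare two orbits at different times, as is done in error estimates for gradient flows; see [16].

**Theorem 2.10** *Let $K_1,K_2$ be any nonempty closed convex subsets of a Hilbert space. Let $\{y_k\}$ and $\{y_k'\}$ be two orbits of $P_{K_1}P_{K_2}$, and put $d_k=y_k-y_k'$. If $N_1<N_2<\cdots$ and*
$$\|d_{N_{n+1}}-d_{N_n}\|\ge c>0\qquad\text{for all }n,$$
*then $N_n/n^4\to\infty$.*

*Proof.* We consider only indices $k\ge1$, for which both orbits lie in $K_1$. By Lemma 2.2,
$$\|y_{k+1}-y_k\|^2\le\psi(y_k)-\psi(y_{k+1}).$$
The step lengths are therefore square summable. They are also nonincreasing, so they are $o(k^{-1/2})$. The same holds for $\{y_k'\}$, and thus
$$\|d_{k+1}-d_k\|=o(k^{-1/2}).\tag{2.12}$$
The sequences
$$h_k=\psi(y_k)+\psi(y_k')-\lim_i\big(\psi(y_i)+\psi(y_i')\big),\qquad b_k=\|d_k\|^2-\lim_i\|d_i\|^2$$
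are nonincreasing and tend to $0$.

For $l>k$ and $w\in K_1$, summing Lemma 2.2 gives
$$\|y_l-w\|^2-\|y_k-w\|^2\le\sum_{i=k+1}^l\big(\psi(w)-\psi(y_i)\big).$$
Use this with $w=y_k$ and with $w=y_l'$, and then exchange the two orbits. Add the four inequalities and use the identity
$$\begin{aligned}\|d_l-d_k\|^2={}&\|y_l-y_k\|^2+\|y_l'-y_k'\|^2+\|d_k\|^2+\|d_l\|^2\\&-\|y_k-y_l'\|^2-\|y_k'-y_l\|^2.\end{aligned}$$
The result is
$$\|d_l-d_k\|^2\le b_k-b_l+\sum_{i=k+1}^l(h_k+h_l-2h_i).\tag{2.13}$$

Fix an integer $\tau\ge1$. Among the $\tau$ numbers $\tau^2,\tau^2+\tau,\dots,2\tau^2-\tau$, there is one, say $r$, with $h_r-h_{r+\tau}\le h_{\tau^2}/\tau$. For $1\le s\le\tau$, telescoping gives
$$\sum_{k\ge r}(h_k-h_{k+s})\le sh_r,\qquad\sum_{k\ge r}(h_{k+s}-h_{k+\tau})\ge(\tau-s)h_{r+\tau}.$$
Sum (2.13) over $k\ge r$ with $l=k+\tau$. We obtain
$$\sum_{k\ge2\tau^2}\|d_{k+\tau}-d_k\|^2\le\tau b_r+\tau h_r+\frac{\tau(\tau-1)}2(h_r-h_{r+\tau})\le\tau\varepsilon_\tau,$$
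where $\varepsilon_\tau=b_{\tau^2}+2h_{\tau^2}\to0$. Splitting this sum into residue classes modulo $\tau$, we find $k_0\in[2\tau^2,2\tau^2+\tau)$ such that
$$\sum_{i\ge0}\|d_{k_0+(i+1)\tau}-d_{k_0+i\tau}\|^2\le\varepsilon_\tau.\tag{2.14}$$

Let $I_\tau$ be the number of indices $n$ with $3\tau^2\le N_n<12\tau^2$. Round each such $N_n$ down to the progression $k_0+i\tau$. By (2.12), for large $\tau$ this changes $d_{N_n}$ by at most $c/4$. The progression makes at most $10\tau$ steps below $12\tau^2$. Hence (2.14) and the Cauchy–Schwarz inequality give
$$(I_\tau-1)\frac c2\le\sqrt{10\tau\varepsilon_\tau}.$$
So $I_\tau=o(\sqrt\tau)$. Summing over $\tau=1,2,4,\dots$ yields $\#\{n:N_n\le N\}=o(N^{1/4})$. Taking $N=N_n$ completes the proof. $\square$

**Remark 2.11** Take $S_nx=-x$ on $C=D=[-1,1]$. Corollary 2.7 reproduces this iteration in $\mathbb R^6$, to any prescribed accuracy, with $N_n=O(n^4\log^6n)$.

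Conversely, take two orbits of alternating projections onto any two closed convex sets. Suppose a continuous linear functional $\Lambda$ reads from them the sequences $(-1)^n$ and $-(-1)^n$, at common increasing times $N_n$, with error at most $\varepsilon<1$. Then $|\Lambda(d_{N_{n+1}}-d_{N_n})|\ge4-4\varepsilon$, so $N_n/n^4\to\infty$. Thus the exponent is sharp. We do not determine the best logarithmic factor.

By Theorem 1.1, intersecting sets cannot display this oscillation in a fixed coordinate. They can do so in a moving one. The proof combines a path of quarter circles, as in [12], with the Gaussian embedding of Schoenberg [18].

**Theorem 2.12** *Let $S_n$, $D$ and $\varepsilon$ be as in Corollary 2.7, and put $G_n=S_n\cdots S_1$. There exist:*

- *a Hilbert space $E$ containing mutually orthogonal copies $H_0,H_1,\dots$ of $H$;*
- *a bounded closed convex set $K\subset E\times\mathbb R$ meeting $L$ in exactly one point;*
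- *increasing integers $N_n$,*

*such that, for all $n\ge1$ and $x,y\in D$, regarded as points of $H_0$,*
$$\|\Pi_nQ^{N_n}x-G_nx\|\le\varepsilon,$$
$$(1-\varepsilon)\|G_nx-G_ny\|\le\|Q^{N_n}x-Q^{N_n}y\|\le\|G_nx-G_ny\|.$$
*Here $\Pi_n:E\to H$ is the coordinate in $H_n$.*

*Proof.* After scaling and decreasing $\varepsilon$, we may assume that $D$ and all $G_n(D)$ lie in the unit ball. Let $M>2$ and $\kappa=M/(M^2+1)$. In the Hilbert space $\mathcal H=\mathbb R\oplus H\oplus H^{\otimes2}\oplus\cdots$, put
$$\Phi(u)=\exp(-\kappa^2\|u\|^2/2)\bigoplus_{k\ge0}\frac{\kappa^ku^{\otimes k}}{\sqrt{k!}}.$$
Then $\langle\Phi(u),\Phi(u')\rangle=\exp(-\kappa^2\|u-u'\|^2/2)$.

Let $E$ be the orthogonal sum of copies $\mathcal H_0,\mathcal H_1,\dots$ of $\mathcal H$, and let $H_n$ be the summand $H$ of $\mathcal H_n$. Define unit vectors $\xi_0(x)=\rho(x)\in H\oplus\mathbb R\subset\mathcal H_0$ and $\xi_n(x)=\Phi(G_nx)\in\mathcal H_n$ for $n\ge1$. For fixed $x,y$, put $\Gamma_n=\langle\xi_n(x),\xi_n(y)\rangle$. By Lemma 2.3 and nonexpansiveness,
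$$0\le\Gamma_0\le1-\tfrac12\kappa^2\|x-y\|^2\le\Gamma_1\le\Gamma_2\le\cdots.\tag{2.15}$$

We build a polygonal family whose $n$th block has $\mu_n\ge2$ edges. Put $w_0=\xi_0$ and $R_0=M-1$. If $j$ is the $k$th index of block $n$, set $\theta=\pi/(2\mu_n)$ and
$$w_j=\cos k\theta\;\xi_{n-1}+\sin k\theta\;\xi_n,\qquad t_j=-\sin k\theta\;\xi_{n-1}+\cos k\theta\;\xi_n,\qquad R_j=R_{j-1}\cos^2\theta.$$
Since $\cos^{2\mu}(\pi/(2\mu))\to1$, we can choose the $\mu_n$ so large that $R_j\ge M-2$ for all $j$. Let $z_j=R_jw_j$ for $j\ge0$, and let $z_{-1}(x)=(x,M)\in\mathcal H_0$. For $j\ge1$,
$$z_j-z_{j-1}=-p_jw_j+q_jt_j,$$
where $p_j=R_{j-1}\cos\theta-R_j>0$ and $q_j=R_{j-1}\sin\theta>0$. So the edge lengths do not depend on $x$.

We claim that $\langle t_j(x),w_l(y)\rangle\ge0$ for $l\ge j$. If $l$ is the $k'$th index of the same block, then by (2.15) this inner product is
$$-\sin k\theta\cos k'\theta\;\Gamma_{n-1}+\cos k\theta\sin k'\theta\;\Gamma_n\ge\Gamma_{n-1}\sin((k'-k)\theta)\ge0.$$
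In the next block it is a nonnegative multiple of $\Gamma_n$, and in later blocks it is zero. Consequently,
$$\langle z_j(x)-z_{j-1}(x),z_l(y)-z_j(x)\rangle\ge p_j(R_j-R_l)\qquad(l\ge j\ge1).$$
The same inequality holds for $j=0$ with $p_0=1$, because
$$v_0(x)=-\big(\sqrt{M^2+\|x\|^2}-R_0\big)w_0(x).$$
As $\{R_j\}$ is strictly decreasing, Lemmas 2.5 and 2.4 apply. They give a bounded set $K$ and times $N_n$ with
$$Q^{N_n}z_{-1}(x)=R^{(n)}\xi_n(x),\qquad R^{(n)}=R_{\mu_1+\dots+\mu_n}\in[M-2,M-1].$$

The points $(z_j(x),g_j)$ converge weakly to $0$, so $0\in K\cap L$. For each $n$, only finitely many mappings $z_j$ have a nonzero component in $\mathcal H_n$. Hence there is $B_n$ such that $\|P_{\mathcal H_n}z\|\le B_nt$ at all generating points $(z,t)$ of $K$, and therefore on $K$. It follows that $K\cap L=\{0\}$.

Finally,
$$\Pi_n\big(R^{(n)}\xi_n(x)\big)=\kappa R^{(n)}\exp(-\kappa^2\|G_nx\|^2/2)\,G_nx.$$
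For $d=\|G_nx-G_ny\|\le2$, the inequalities $s\exp(-s)\le1-\exp(-s)\le s$ give
$$\exp(-\kappa^2)\,\kappa d\le\|\xi_n(x)-\xi_n(y)\|\le\kappa d.$$
We have $\kappa R^{(n)}<1$. As $M\to\infty$, $\kappa\to0$ and $\kappa R^{(n)}\to1$ uniformly in $n$. So both estimates of the theorem hold for large $M$. Translating $K$ by $(0,-M)\in\mathcal H_0$ moves the starting point to $x$ and affects neither estimate. $\square$

In a fixed coordinate, intersecting sets impose more than convergence. The next estimate uses the self-contractedness of alternating projections, which was observed by Böhm and Daniilidis [5].

**Proposition 2.13** *Let $K_1,K_2$ be intersecting closed convex subsets of a Hilbert space. Every orbit $\{y_k\}$ of $P_{K_1}P_{K_2}$ has finite diameter $R$. For every unit vector $e$ and all $k_0<\dots<k_n$,*
$$\sum_{i=1}^n|\langle y_{k_i}-y_{k_{i-1}},e\rangle|\le R\sqrt{3n}.$$

*Proof.* The orbit is bounded because $P_{K_1}P_{K_2}$ is nonexpansive and has a fixed point. By Lemma 2.2, $\psi(y_k)$ is nonincreasing for $k\ge1$, and hence $\|y_{k+1}-y_l\|\le\|y_k-y_l\|$ for $k<l$.

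Put $p_i=y_{k_i}$ and $d_i=p_i-p_{i-1}$. For $1\le i<j\le n$,
$$2\langle d_i,d_j\rangle=\big(\|p_{i-1}-p_j\|^2-\|p_i-p_j\|^2\big)-\big(\|p_{i-1}-p_{j-1}\|^2-\|p_i-p_{j-1}\|^2\big).$$
Both brackets are nonnegative and telescope in $i$. Thus $\sum_{i<j}|\langle d_i,d_j\rangle|\le R^2$ for each $j$, and $\|\sum_i\pm d_i\|^2\le3nR^2$ for every choice of signs. Choose the signs of $\langle d_i,e\rangle$. $\square$

**Remark 2.14** On $E$ we have $Q=I-\nabla\Theta$, where $\Theta(z)=\frac12\operatorname{dist}((z,0),K)^2$ is convex with a $1$-Lipschitz gradient. Also, $Q$ is the proximal mapping of the convex function $z\mapsto\inf\{t^2/2:(z,t)\in K\}$; compare [3]. So Theorems 2.6 and 2.12 also give simulations by gradient descent with constant step, and by the proximal point method, each applied to a single nonnegative convex function.

## 3. Numerical Test

We apply the results to a one-dimensional instance of (1.1). It has the same bifunction as [17, Example 3.1], but a different viscosity term.

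**Example 3.1** Let $H=\mathbb R$, $C=[-1,1]$ and $\phi(x,y)=-5x^2+xy+4y^2$. Conditions $(A_1)$–$(A_4)$ hold, and $J_rx=x/(9r+1)$ for $x\in C$. Take
$$T_i=A=I,\quad f\equiv1,\quad\gamma=r_n=1,\quad\beta_n=\gamma_n=\frac12,\quad\alpha_n=\frac{2+(-1)^n}{6n^{1/4}}.$$
Then $F=\{0\}$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The scheme (1.1) becomes
$$u_n=\frac{x_n}{10},\qquad y_n=\frac{11}{20}x_n,\qquad x_{n+1}=\frac{31}{40}x_n+\alpha_n\Big(1-\frac{11}{20}x_n\Big).\tag{3.1}$$
Since $\alpha_n\le\frac12$, the iterates stay in $C$. They converge to $0$, because $|x_{n+1}|\le\frac{31}{40}|x_n|+2\alpha_n$.

Corollary 2.8 applies with $\bar\gamma=1$ and $\alpha=\frac12$. It gives a hyperplane and a closed convex set in $\mathbb R^6$ whose alternating projections reproduce (3.1) exactly, for every $x_1\in[-1,1]$, at times $N_n=O(n^4\log^6n)$.

No intersecting pair can do this, in any Hilbert space and even for one starting point. Indeed, put $b_n=x_{n+1}-\frac{31}{40}x_n$. By (3.1), $b_n=\alpha_n(1+o(1))$, so
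$$|x_{n+2}-x_{n+1}|+|x_{n+1}-x_n|\ge|b_{n+1}-b_n|=\Big(\frac13+o(1)\Big)n^{-1/4}.$$
Therefore $\sum_{i\le n}|x_{i+1}-x_i|\ge cn^{3/4}$ for some $c>0$ and all large $n$. If $\{x_n\}$ were a continuous linear image of a subsequence of alternating projections between intersecting sets, Proposition 2.13 would make this sum $O(n^{1/2})$. Hence the sets in Corollary 2.8 must in general be disjoint, even when the viscosity scheme converges strongly.
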